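# THE STATISTICAL COST OF SPARSE MULTIPATH IN AR SPECTRUM ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much it helps, in estimating an Auto-Regressive (AR) spectrum, to know that the multipath channel has at most $M$ echoes. The source is Gaussian and of known order, and there is no additive noise. We study the local asymptotic minimax variance around a fixed source and a fixed integer-delay channel that cancels none of its spectral poles. For integer delays of spread at most $Q$, this variance grows as $\exp\Theta(\min\{Q,M^2\})$. Up to constants in the exponent, $M$ sparse echoes therefore cost as much as $M^2$ consecutive taps. The exponent is also of order $M^2$ for unrestricted fractional delays, but drops to $\min\{Q,M\}$ for minimum-phase channels of bounded spread. We further show that distinguishing a clean source from a different source with $M$ arbitrarily delayed echoes takes $\exp\Theta(M^2)$ samples. Finally, we construct filters with $M$ nonzero taps that match a given all-pole magnitude response to within $\exp(-cM^{3/2})$.

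## 1. INTRODUCTION

When an AR source reaches a sensor along several paths, the received signal acquires a Moving Average (MA) factor. If the delays are integers with spread at most $Q$, the AR parameters can be estimated from correlations at lags beyond $Q$, by the Modified Yule-Walker (Y-W) equations. The accuracy of such estimates for a full MA factor is well understood [9]. The average effect of reverberation on AR coefficients has also been analyzed [2].

Yeredor [13] pointed out that the Modified Y-W approach pays for the longest delay even when there are only a few echoes. He proposed to search instead for a short filter that makes the received autocorrelation sparse, and supported the proposal with an $\ell_0$ argument for separated delays and with simulations of an $\ell_1$ method. This raises a question that, to our knowledge, has not been addressed: *for the best possible estimator, what MA order are $M$ sparse echoes worth?*

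The natural guess is an order proportional to $M$. In sparse linear models, for instance, the Cramér-Rao bound is generically that of an estimator which knows the support [1]. The guess also agrees with the count of $2M+1$ nonzero lags given in [13] for the channel's autocorrelation. In general that count should be $M(M+1)+1$, as the delays $0,1,3$ show. Still, all these values are controlled by just $M+1$ gains. To hide a change in the source over quadratically many lags, the gains must solve a heavily overdetermined system.

Our main observation is that this system has solutions. For Gaussian sources without additive noise, we obtain the following results.

1. The local minimax variance is exponential in $\min\{Q,M^2\}$ for integer delays (Theorem 1). Sparsity thus improves the order of the exponent only when $M=o(\sqrt Q)$. The natural guess is correct for minimum-phase channels, a class to which room responses often fail to belong [4].
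2. With unrestricted delays, the record length needed to distinguish a clean source from another source with $M$ echoes is exponential in $M^2$ (Theorem 2).
3. Sparse Finite Impulse Response (FIR) filters approximate an all-pole magnitude response faster than exponentially in the number of nonzero taps. Minimum-phase FIR filters cannot do so (Theorem 3).

The delay pattern in Theorems 1 and 2, a dense block together with a coarse grid, is borrowed from nested arrays [6]. There the differences need only cover a range of lags, whereas here the correlation at each lag must also take a prescribed value. We arrange this with the scattered look-ahead identity of recursive filtering [7]. Difference sets, and perturbations that leave a power spectrum unchanged to first order, also govern estimation rates in sparse multi-reference alignment [3]. In filter design, interpolated FIR structures [5] save multipliers by cascading sparse sections, and sparse designs such as [12] are found by optimization. Theorem 3 gives a convergence rate in terms of the taps of the overall impulse response.

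We also show that adding sensors does not remove the cost in Theorem 1 when their channels may share reflections.

## 2. PROBLEM FORMULATION

Write $z=e^{j\omega}$, $|\omega|\le\pi$, and $F[\ell]\triangleq\frac1{2\pi}\int_{-\pi}^{\pi}Fe^{j\omega\ell}d\omega$. A *polynomial* is a real Laurent polynomial, and its degree is the largest $|\ell|$ with $F[\ell]\ne0$. Put $F^*(z)\triangleq F(1/z)$. We call $F$ symmetric if $F^*=F$ and antisymmetric if $F^*=-F$.

The source is a zero-mean stationary Gaussian process with spectrum $1/H$, where

$$H=1+\sum_{k=1}^Ph_k(z^k+z^{-k})=\kappa AA^*,\qquad A=\prod_{i=1}^P(1-p_iz^{-1}),\quad |p_i|<1 .$$

The scale of the source is absorbed in the channel. The parameter to be estimated is $\mathbf h=[h_1\cdots h_P]^T$, which lies in $[-1,1]^P$.

A channel with at most $M$ echoes has the response $B=\sum_{m=0}^Mg_me^{-j\omega\tau_m}$, with real gains. Fractional delays act by band-limited interpolation. We observe $N$ consecutive samples of the received process $x$, whose spectrum is $S=|B|^2/H$. We consider three classes of channels:

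- $\mathcal B(M,Q)$: integer delays with $\max\tau_m-\min\tau_m\le Q$, where $Q=\infty$ is allowed.
- $\mathcal B_{\mathbb R}(M)$: arbitrary real delays.
- $\mathcal B_{\min}(M,Q)$: the minimum-phase members of $\mathcal B(M,Q)$. Their first path has delay $0$ and gain $g_0\neq0$, and their zeros lie strictly inside the unit circle.

In particular, $\mathcal B(Q,Q)$ is the full MA model of order $Q$.

Fix a nominal source $H_0=\kappa_0A_0A_0^*$ of degree exactly $P\ge1$, and a nominal channel $B_0$ with $M_0$ echoes and integer delays in $[0,Q_0]$. We assume that $B_0B_0^*$ and $H_0$ have no common zero. The choice $B_0=1$ is allowed. With $S_0=|B_0|^2/H_0$, the local minimax variance of a class $\mathcal B$ is

$$V(\mathcal B)\triangleq\lim_{r\downarrow0}\ \limsup_{N\to\infty}\ \inf_{\hat{\mathbf h}}\ \sup\ N\,\mathbb E\|\hat{\mathbf h}-\mathbf h\|^2 ,$$

where the supremum is over all pairs $(H,B)$ with $B\in\mathcal B$ and $\|S-S_0\|_\infty\le r$.

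The positive constants $c,C$ depend only on the nominal pair and may change between occurrences. From now on $p_i$ denotes the nominal poles, and $\rho$ is fixed with $\max|p_i|<\rho<1$.

We need two standard facts. First, let $\hat R[\ell]$ be the sample autocorrelation with divisor $N$, set to zero for $|\ell|\ge N$. The Gaussian fourth-moment formula bounds its variance by $2\|S\|_\infty^2/N$, and its bias is at most $\min\{1,|\ell|/N\}\|S\|_\infty$. Define $\|F\|_\circ\triangleq\sum_\ell|F[\ell]|/(1+\ell^2)$. Then

$$\mathbb E(\hat R[\ell]-S[\ell])^2\le\frac{(2+|\ell|)\|S\|_\infty^2}{N},\qquad \mathbb E\|\hat R-S\|_\circ^2\le\frac{C\|S\|_\infty^2}{N},\tag{1}$$

where the second bound follows by Minkowski's inequality. Note also that $\|HF\|_\circ\le C\|F\|_\circ$, and that $|\int\varphi F|\le C\|\varphi\|_{C^2}\|F\|_\circ$ for periodic $\varphi\in C^2$.

Second, suppose that $|S-S_0|\le\epsilon S_0$ with $\epsilon\le1/2$. The generalized eigenvalues $\lambda_i$ of the two covariance matrices lie in $[1-\epsilon,1+\epsilon]$. The Kullback-Leibler divergence is therefore $\frac12\sum(\lambda_i-1-\log\lambda_i)\le N\epsilon^2/2$. By Pinsker's inequality [10], the total variation distance between the two records satisfies

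$$\mathrm{TV}\le\epsilon\sqrt N/2 .\tag{2}$$

## 3. HIDING A CHANGE OF THE SOURCE WITH FEW ECHOES

Replace $H_0$ by $H_0+\delta E$, with $E$ symmetric of degree at most $P$. This divides the spectrum by $1+\delta f$, where $f=E/H_0$. Let $f_L$ be the truncation of $f$ to lags $|\ell|\le L$. A channel with $L$ consecutive echoes can have power response $1+\delta f_L+o(\delta)$, which leaves only the exponentially small tail $f-f_L$ visible. We shall obtain the same response with $O(\sqrt L)$ echoes.

For an integer $n$, put $w=z^n$ and

$$\Pi\triangleq\prod_{i=1}^P(1-p_i^nw^{-1}),\qquad G\triangleq\frac{\Pi}{A_0}=\prod_{i=1}^P\sum_{m=0}^{n-1}p_i^mz^{-m}.$$

This gives the look-ahead identity

$$\frac1{H_0}=\frac{GG^*}{\kappa_0\,\Pi\Pi^*}.\tag{3}$$

Its numerator has degree at most $P(n-1)$, and its denominator depends only on $w$.

**Lemma 1.** *Let $n\ge P$ and $L=n^2$, and let $T$ be the set of integers in*

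$$[-Pn,2Pn]\ \cup\ \big(n\mathbb Z\cap[-L,2L]\big)\ \cup\ [L-Pn,L+Pn].$$

*Thus $|T|\le10Pn$ and $T\subset[-L,2L]$. There are polynomials $\Phi,\Psi$ supported in $T$ such that $B_\delta\triangleq1+\sqrt\delta\,\Phi+\delta\Psi$ satisfies, uniformly in $\omega$,*

$$|B_\delta|^2=1+\delta f_L+O(\delta^{3/2})\qquad(\delta\downarrow0,\ n\text{ fixed}).\tag{4}$$

*Proof.* Expanding $B_\delta B_\delta^*$, we see that it suffices to have

$$\Phi^*=-\Phi,\qquad \Psi+\Psi^*=f_L+\Phi^2 .\tag{5}$$

Symmetric polynomials are ordinary polynomials, of the same degree, in $z+z^{-1}$. The symmetric polynomial $D=(z-z^{-1})(w-w^{-1})$ vanishes only on the unit circle, so it is coprime to $H_0$. Hence

$$E=DE_1+H_0Y$$

for some symmetric $E_1,Y$ with $\deg E_1\le P-1$. Comparing degrees gives $\deg Y\le n$. Define

$$\Phi_1=\frac{(z-z^{-1})E_1GG^*}{\kappa_0},\qquad W=\frac{w-w^{-1}}{\Pi\Pi^*}.$$

Both are antisymmetric. The first is a polynomial of degree at most $Pn$, and the second has Fourier coefficients only on $n\mathbb Z$. By (3), $\Phi_1W=f-Y$.

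Let $\Phi_2$ be the truncation of $W$ to $|\ell|\le L$. The product $\Phi_1\Phi_2$ agrees with $f-Y$ at lags $|\ell|\le L-Pn$ and vanishes at lags $|\ell|>L+Pn$. So $f_L-\Phi_1\Phi_2$ is supported where $|\ell|\le n$ or $\big||\ell|-L\big|\le Pn$.

Now take $\Phi=\Phi_1-\Phi_2/2$, which is supported in $T$. Then

$$f_L+\Phi^2=(f_L-\Phi_1\Phi_2)+\Phi_1^2+\Phi_2^2/4 .$$

Each term on the right is symmetric, and its nonnegative lags lie in $T$. Let $\Psi$ be the *causal half* of this sum, consisting of its positive lags and half its constant term. Then (5) holds. □

The cross-correlation of the block $\Phi_1$ with the grid $\Phi_2$ supplies all but $O(n)$ of the $n^2$ required values. The remaining lags are few enough to be corrected individually. This leads to our main result.

**Theorem 1.** *Under the assumptions of Section 2, there are $c,C>0$, depending only on $(H_0,B_0)$, such that the following hold whenever $M$ and $Q$ are sufficiently large.*

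*(a) For integer delays,*
$$e^{c\min\{Q,M^2\}}\le V(\mathcal B(M,Q))\le e^{C\min\{Q,M^2\}}.$$

*(b) For arbitrary real delays,*
$$e^{cM^2}\le V(\mathcal B_{\mathbb R}(M))\le e^{CM^2}.$$

*(c) If $B_0$ is minimum-phase and $Q<\infty$,*
$$e^{c\min\{Q,M\}}\le V(\mathcal B_{\min}(M,Q))\le e^{C\min\{Q,M\}}.$$

*Proof of the lower bounds.* Take $E=z+z^{-1}$. Then $\|f-f_L\|_\infty\le C_0\rho^L$, with $C_0$ independent of $L$. For small $\delta>0$, compare the nominal pair with $(H_0+\delta E,\ B_0B_\delta)$. By (4), the latter has the spectrum

$$S_\delta=S_0\,\frac{1+\delta f_L+O(\delta^{3/2})}{1+\delta f}.$$

Hence $|S_\delta-S_0|\le2C_0\rho^L\delta\,S_0$ for all sufficiently small $\delta$.

Choose $\delta=(2C_0\rho^L\sqrt N)^{-1}$. For any $r>0$ and all large $N$, the spectrum $S_\delta$ is within $r$ of $S_0$, and (2) gives $\mathrm{TV}\le1/2$. The two parameter vectors are at distance $\delta$. By Le Cam's two-point bound [10], every estimator has mean squared error at least $\delta^2(1-\mathrm{TV})/8$ at one of them. Therefore

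$$V\ge\rho^{-2L}/(64C_0^2)\tag{6}$$

for any class containing $B_0$ and the channels $B_0B_\delta$.

These channels have at most $10Pn(M_0+1)$ paths and spread at most $Q_0+3n^2$. We may thus take $n=\lfloor c\min\{\sqrt Q,M\}\rfloor$, which gives (a). Taking $Q=\infty$ gives (b).

For (c), let $L=\min\{Q,M\}-Q_0$ and use $B_\delta=1+\delta\Psi$, with $\Psi$ the causal half of $f_L$. Then (4) holds, and $B_0B_\delta\in\mathcal B_{\min}(M,Q)$ for small $\delta$. So (6) applies again. □

The upper bounds are proved in Section 4. Note that all paths used in (a) lie in one set of at most $M+1$ delays, independent of $N$. The lower bound therefore holds even if this set is revealed to the estimator. It is caused by weak paths, with gains of order $N^{-1/4}$, whose first-order effects on the spectrum cancel.

## 4. ATTAINING THE BOUNDS

By *window $t$* we mean the lags $t+1,\dots,t+P$. If $|B|^2$ has zero coefficients on this window, then $HS=|B|^2$ gives

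$$\mathbf R_t(S)\,\mathbf h=-\big(S[t+i]\big)_{i=1}^P,\qquad \mathbf R_t(S)\triangleq\big(S[t+i-k]+S[t+i+k]\big)_{i,k=1}^P .\tag{7}$$

When $B_0$ is minimum-phase, we also put $F_0=B_0/(B_0[0]A_0)$ and $\mathbf F_t\triangleq(F_0[t+i-k])_{i,k=1}^P$.

**Lemma 2.** *For $t\ge Q_0$, the matrix $\mathbf R_t(S_0)$ has an inverse of norm at most $e^{C(t+1)}$. In the minimum-phase case, so does $\mathbf F_t$.*

*Proof.* For $\mathbf e\in\mathbb R^P$, let $E=\sum e_k(z^k+z^{-k})$ and $y=ES_0$. The vector $\mathbf R_t(S_0)\mathbf e$ lists the coefficients of $y$ on window $t$. The function $A_0y=EB_0B_0^*/(\kappa_0A_0^*)$ has no coefficients at lags above $P+Q_0$, so $y$ obeys the AR recursion there. Hence

$$\mathbf R_t(S_0)=\mathbf A^{t-Q_0}\mathbf R_{Q_0}(S_0),$$

where $\mathbf A$ is the companion matrix of $A_0$. This matrix is invertible because all $p_i\neq0$.

It remains to show that $\mathbf R_{Q_0}(S_0)$ is invertible. If it annihilates $\mathbf e$, the recursion and symmetry make $y$ a polynomial. Coprimality then implies that $H_0$ divides $E$. Since $\deg E\le P$ and $E[0]=0$, we get $\mathbf e=0$.

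For $\mathbf F_t$, use the causal sequence $y=F_0\sum e_kz^{-k}$, which obeys the same recursion. If it is a polynomial, then $A_0$ divides $\sum_{k=1}^Pe_kz^{-k}$. For $\mathbf e\ne0$ this is impossible, since that sum has at most $P-1$ nonzero roots. □

### 4.1 Integer delays

Let $J=(M+1)^2$. For each $t=0,P,\dots,(J-1)P$, solve (7) with $\hat R$ in place of $S$ and clip the solution to $[-1,1]^P$. If the system is singular, use zero. Let $\hat{\mathbf h}$ be the coordinatewise median of these $J$ vectors, a standard device of robust estimation. This estimator needs neither the delays nor the nominal pair.

*Proof of the upper bound in (a).* Call a window good if $t\ge Q_0$ and $|B|^2$ has zero coefficients on it. At most $M(M+1)/2+Q_0$ windows are bad, which is fewer than $J/2$ when $M\ge2Q_0$. So each coordinate of the median lies between the corresponding coordinates of two good estimates.

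By Lemma 2 and continuity, for small $r$ we have $\|\mathbf R_t(S)^{-1}\|\le\Lambda=e^{CM^2}$ on all good windows. Let $\Delta$ be the largest correlation error over the lags used. If $P\Lambda\Delta\le1/4$, each estimated matrix on a good window has an inverse of norm at most $2\Lambda$. The resulting estimate then has error at most $C\Lambda\Delta$. If $P\Lambda\Delta>1/4$, the same bound follows from clipping. By (1), $N\mathbb E\Delta^2\le CJ^2$, so $V\le e^{CM^2}$.

When $Q<M^2$, use only the window $t=Q$, which is always good. The same argument gives $V\le e^{CQ}$. □

### 4.2 Fractional delays

For the other two classes we prove a stability bound

$$\|\mathbf h-\mathbf h'\|\le\Lambda\|S-S'\|_\circ\tag{8}$$

for any two admissible pairs in a sufficiently small neighborhood. This implies $V\le C\Lambda^2$. Indeed, select a pair in the neighborhood whose spectrum $S'$ minimizes $\|\hat R-S'\|_\circ$ to within $N^{-1/2}$, using a countable dense subfamily for measurability. Then $\|S-S'\|_\circ\le2\|\hat R-S\|_\circ+N^{-1/2}$, and (1) applies.

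Fractional delays may leave no good window. We remove the echoes instead with an annihilating filter in frequency, as in the methods of Prony and Turán [11].

**Lemma 3.** *Let $E=\sum_{k=1}^Pe_k(z^k+z^{-k})$ with $\|\mathbf e\|=1$, and let $\Omega$ be a set of $\nu\ge1$ real numbers. There is a complex function $\varphi$, supported in $(-\pi,\pi)$, with $\|\varphi\|_{C^2}\le1$ and*

$$\int\varphi\,e^{j\omega\tau}d\omega=0\quad(\tau\in\Omega),\qquad \Big|\int\varphi\,ES_0\,d\omega\Big|\ge e^{-C\nu}.$$

*Proof.* We saw in Lemma 2 that $y=ES_0$ is not a polynomial unless $\mathbf e=0$. The linear map from $\mathbf e$ to the principal parts of $y$ at the zeros of $H_0$ is therefore injective. Hence, at some zero $p$, a coefficient of the principal part has modulus at least $c$.

Fix $\theta\in(0,1)$, depending only on $H_0$, so that the disc $|z-p|\le2\theta|p|$ has radius at most $1$ and contains neither the origin nor another zero of $H_0$. On this disc, $|H_0(z)|\ge c|z-p|^P$. Put $\lambda=e^{j\theta/\nu}$ and

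$$\sum_{i=0}^\nu\alpha_i\xi^i\triangleq\prod_{\tau\in\Omega}(\xi-e^{j\tau\theta/\nu}),\qquad u(z)\triangleq\sum_{i=0}^\nu\alpha_i\,y(\lambda^iz).$$

Then $|\alpha_0|=1$ and $\sum|\alpha_i|\le2^\nu$.

Let $s=\theta|p|/(4\nu)$. For $|z-p|\le s$ and $1\le i\le\nu$, we have

$$i\,s\le|\lambda^iz-p|\le2\theta|p| .$$

Thus $u-\alpha_0y$ is analytic on $|z-p|\le s$. By Cauchy's estimate for the principal part, $|u(z_0)|\ge c$ at some point with $|z_0-p|=s$.

The function $U(z)=u(z)\prod_{i=0}^\nu H_0(\lambda^iz)$ is a complex Laurent polynomial of degree at most $C\nu$, and

$$|U(z_0)|\ge c^{\nu+2}\big(\nu!/\nu^{\nu+1}\big)^P\ge e^{-C\nu}.$$

Let $I$ be the arc $\{e^{j\omega}:|\omega|\le1\}$. The Bernstein-Walsh inequality [8] states that an ordinary polynomial $q$ of degree $d$ satisfies $|q(z)|\le e^{d\,g(z)}\max_I|q|$. Here $g$ is the Green function of the complement of $I$ with pole at infinity, and is bounded on bounded sets. Applying this to $z^{\deg U}U$ gives $\max_I|U|\ge e^{-C\nu}$, and hence $\max_I|u|\ge e^{-C\nu}$.

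As a function of $\omega$, $u$ satisfies $\|u\|_{C^2}\le C2^\nu$. Fix a smooth $\chi\ge0$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. The last two bounds give $\int\chi|u|^2\ge e^{-C\nu}$. Define

$$\varphi(\omega)=\sum_{i=0}^\nu\alpha_i\,(\chi\bar u)(\omega-i\theta/\nu).$$

This function is supported in $[-2,3]$ and has $C^2$ norm at most $C4^\nu$. A change of variables shows that it annihilates $e^{j\omega\tau}$ for $\tau\in\Omega$, and that $\int\varphi y=\int\chi|u|^2$. Normalizing $\varphi$ completes the proof. □

*Proof of the upper bound in (b).* Any two pairs satisfy

$$(H'-H)S=H'(S-S')+|B'|^2-|B|^2 .\tag{9}$$

For $\mathbf h'\neq\mathbf h$, apply Lemma 3 with $E=(H'-H)/\|\mathbf h'-\mathbf h\|$. Let $\Omega$ consist of the delay differences within each channel, so that $\nu\le2(M+1)^2$. Integrating (9) against $\varphi$ gives

$$\|\mathbf h'-\mathbf h\|\,(e^{-CM^2}-Cr)\le C\|S-S'\|_\circ .$$

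For small $r$, this is (8) with $\Lambda=e^{CM^2}$. □

### 4.3 Minimum-phase channels

A minimum-phase impulse response is determined by the spectrum, through the cepstral formula

$$F\triangleq\frac{B}{g_0A}=\exp\sum_{\ell\ge1}(\log S)[\ell]\,z^{-\ell},\qquad|z|>1.\tag{10}$$

We can therefore use the sparsity of $B$ itself.

*Proof of the upper bound in (c).* Take two pairs in the neighborhood and put $\eta=\|S-S'\|_\circ$. By Section 4.2, $H$ and $H'$ tend to $H_0$ as $r\to0$, so they are bounded below for small $r$. The polynomial $HH'(S-S')$ has degree at most $Q+P$. Consequently $\|S-S'\|_\infty\le CQ^2\eta$.

Since $S_0>0$, we have, uniformly in $\omega$,

$$\log S-\log S'=(S-S')/S_0+O(rQ^2\eta).$$

For $r\le Q^{-2}$, the $\ell$-th coefficient of this difference is at most $C(1+\ell^2)\eta$ in modulus. By (10), $|F-F'|\le C\eta$ on $|z|=2$, so $|F[\ell]-F'[\ell]|\le C2^\ell\eta$. Likewise, $|F[\ell]-F_0[\ell]|\le C2^\ell r$.

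One of the $2M+1$ windows $t=Q_0+iP$, $0\le i\le2M$, contains no delay of either channel. On that window, $(A'-A)F$ and $A'(F-F')$ have the same coefficients. Lemma 2, applied to $\mathbf F_t$, shows that for small $r$ the coefficients of $A'-A$ are at most $e^{CM}\eta$ in modulus. Since $\mathbf h$ is a Lipschitz function of the AR coefficients, (8) holds with $\Lambda=e^{CM}$.

The bound $e^{CQ}$ follows from (a). This completes the proof of Theorem 1. □

## 5. MULTIPLE SENSORS

Suppose that each of several sensors has a nominal channel as in Section 2, with common bounds $M_0,Q_0$. Define the neighborhood using all auto- and cross-spectra, and require every channel to belong to the given class. Theorem 1 continues to hold, with constants in the lower bounds that do not depend on the number of sensors.

For the upper bounds, use one sensor. For the lower bounds, multiply every nominal channel by the same $B_\delta$. The entire array record is then a fixed linear function of $N+Q_0$ samples of a scalar process, whose spectrum is either $1/H_0$ or $|B_\delta|^2/(H_0+\delta E)$. A fixed map cannot increase total variation, so the proof of (6) applies with $N+Q_0$ in place of $N$.

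The common factor represents reflections shared by all sensors, such as those arising near the source. The argument does not cover models that exclude such factors.

## 6. IMITATING A DIFFERENT SOURCE

Theorem 1 concerns small changes of the source. We now take $B_0=1$ and fix another source $H_1=\kappa_1A_1A_1^*\ne H_0$ of degree at most $P$. Constants may also depend on $H_1$.

Consider testing $S=1/H_0$ against the alternative that $S=|B|^2/H_1$ for some channel with at most $M$ echoes. Let $N(M)$ be the smallest record length for which both error probabilities can be made at most $1/4$, uniformly over the channel.

**Theorem 2.** *If the delays range over all integers, or over all reals, then for large $M$*

$$e^{cM^2}\le N(M)\le e^{CM^2}.$$

*Proof.* For the lower bound, use (3) to write $H_1/H_0=\Gamma/(\Pi\Pi^*)$, where $\Gamma=H_1GG^*/\kappa_0$ has degree at most $Pn$. As $n\to\infty$, the function $1/(\Pi\Pi^*)$ tends to $1$ uniformly on $\rho^n\le|w|\le\rho^{-n}$. Truncating its Laurent series in $w$ gives, on the unit circle,

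$$1/(\Pi\Pi^*)=1+X+O(\rho^{n^2}),$$

where $X$ is symmetric, has degree at most $n$ in $w$, and satisfies $\|X\|_\infty\to0$.

Since $\Gamma\to H_1/H_0$ uniformly, there are constants $a,\gamma>0$ with $2\gamma\le\Gamma\le1/(2a^2)$ for large $n$. Now

$$\Gamma(1+X)=\Big(a\Gamma+\frac X{2a}\Big)^2+\big(\Gamma-a^2\Gamma^2-\gamma\big)+\Big(\gamma-\frac{X^2}{4a^2}\Big).$$

The first term is $|B_1|^2$ for a filter with at most $2Pn+2n+1$ taps. The other two terms are nonnegative for large $n$. By the Fejér-Riesz theorem, in $z$ and in $w$ respectively, they equal $|B_2|^2$ and $|B_3|^2$ for real filters with at most $2Pn+1$ and $2n+1$ taps.

The channel $B=B_1+z^{-\tau}B_2+z^{-2\tau}B_3$ has at most $11Pn$ paths. Keep $N$ fixed and let the integer $\tau\to\infty$. By the Riemann-Lebesgue lemma, the cross terms disappear from the covariance matrix. Its limit corresponds to the spectrum

$$\Gamma(1+X)/H_1=S_0\,\big(1+O(\rho^{n^2})\big).$$

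A successful test requires $\mathrm{TV}\ge1/2$ for every $\tau$. So (2) gives $N\ge c\rho^{-2n^2}$, and we take $n=\lfloor M/(11P)\rfloor$.

For the upper bound, apply Lemma 3 to (9) for the pairs $(H_0,1)$ and $(H_1,B)$. Every spectrum $S$ in the alternative then satisfies

$$d\triangleq\|S-S_0\|_\circ\ge d_0\triangleq e^{-CM^2}.\tag{11}$$

We also need to bound $\|S\|_\infty$. For $\omega\in[-\pi,0]$ and $0<s\le\pi/(M+1)$, the annihilating filter of $B$ with step $s$ gives

$$|B(\omega)|\le2^{M+1}\sum_{i=1}^{M+1}|B(\omega+is)| .$$

Averaging over $s$, and using that $|B|$ is even, yields $\|B\|_\infty\le e^{CM}\|B\|_2$ on the band. Thus

$$\|S\|_\infty\le e^{CM}S[0]\le e^{CM}(C+d)\le e^{CM^2}d .$$

Reject $S_0$ when $\|\hat R-S_0\|_\circ>d_0/2$. Under the alternative, an error requires $\|\hat R-S\|_\circ\ge d/2$. By (1) and Markov's inequality, both error probabilities are at most $e^{CM^2}/N$. □

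The lower bound above uses echoes that may arrive later than the length of the record. Short channels can also imitate another source with super-exponential accuracy, and can do so at every frequency. Define

$$\varepsilon(B)\triangleq\big\|\,|B|^2H_0/H_1-1\big\|_\infty .$$

For $H_1=1$, this is the relative error of an FIR approximation to an all-pole power response.

**Theorem 3.** *For large $M$, there is a channel with at most $M$ echoes, integer delays and spread at most $CM^{3/2}$ such that*

$$\varepsilon(B)\le e^{-cM^{3/2}}.$$

*Every channel with at most $M$ echoes has $\varepsilon(B)\ge e^{-CM^2}$, and every minimum-phase one has $\varepsilon(B)\ge e^{-CM}$.*

*Proof.* Let $n\ge2P$. Since $A_0$ and $A_0^*$ are coprime, there is a unique $O_n$ in the span of $1,z,\dots,z^{P-1}$ with

$$O_nA_0^*\equiv z^n\pmod{A_0}.$$

Multiplication by $z$ modulo $A_0$ has eigenvalues $p_i$, so the coefficients of $O_n$ are bounded by $C\rho^n$. Put $Z=z^{-n}O_nA_0^*$. Then $\|Z\|_\infty\le C\rho^n$, and $K=(1-Z)/A_0$ is a polynomial with at most $n$ taps. For $k\ge2$, define

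$$F\triangleq K\sum_{i=0}^{k-1}(Z^*)^i=K+(1-Z)\,z^nO_n^*\sum_{i=0}^{k-2}(Z^*)^i .\tag{12}$$

The second expression follows from $Z^*=z^nO_n^*A_0$, and shows that the long block $K$ occurs only once. Each term $z^nO_n^*(Z^*)^i$ occupies at most $2P(i+1)$ consecutive lags, and its product with $Z$ occupies at most $2P(i+2)$. Hence $F$ has at most $n+3Pk^2$ taps, and its spread is at most $Cnk$.

On the unit circle $|1-Z|=|1-Z^*|$. For large $n$, therefore,

$$|A_0F|=\left|\frac{1-Z}{1-Z^*}\right|\,\big|1-(Z^*)^k\big|=|1-Z^k| .\tag{13}$$

The channel $B=\sqrt{\kappa_1/\kappa_0}\,A_1F$ has at most $(P+1)(n+3Pk^2)$ paths and satisfies $\varepsilon(B)\le3(C\rho^n)^k$. Taking $n=k^2$ and $k=\lfloor c\sqrt M\rfloor$ proves the first assertion.

The second assertion follows from (11). For the third, we may assume $\varepsilon(B)\le1/2$. The cepstral formula on $|z|=2$ gives

$$\big|(B/g_0-A_1/A_0)[\ell]\big|\le C2^\ell\varepsilon(B).$$

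One of the windows $t=0,P,\dots,MP$ contains no delay of $B$. On that window the coefficients of $A_1/A_0$ equal those of $(A_1-A_0)F_0$, which have norm at least $e^{-CM}$ by Lemma 2. Thus $\varepsilon(B)\ge e^{-CM}$. □

By (2), the test of Theorem 2 still needs $e^{cM^{3/2}}$ samples if the spread is limited to $CM^{3/2}$.

As an example, take $A_0=1-pz^{-1}$ with $0<p<1$. Then $O_n=p^n/(1-p^2)$, and (12) has at most $n+(k^2+3k-6)/2$ taps. By (13), $|A_0F|$ differs from $1$ by at most $(p^n/(1-p))^k$. The table evaluates this bound for $p=0.8$, next to the corresponding error of the truncated impulse response.

| Taps | $(n,k)$ | Truncation | Bound for (12) |
|---|---|---|---|
| 30 | $(19,4)$ | $1.2\cdot10^{-3}$ | $2.7\cdot10^{-5}$ |
| 60 | $(36,6)$ | $1.5\cdot10^{-6}$ | $1.9\cdot10^{-17}$ |
| 120 | $(79,8)$ | $2.3\cdot10^{-12}$ | $2.3\cdot10^{-56}$ |

## 7. CONCLUSION

We determined the order of the exponent in the local minimax cost of sparse multipath, for noiseless Gaussian AR sources. Allowing $M$ arbitrarily placed echoes costs as much, on this scale, as allowing an MA factor of order $M^2$. For integer delays, a median of small linear solves attains this order. A minimum-phase assumption reduces the exponent to order $M$. The difficult channels contain adjacent paths, so our lower bounds do not apply under the separation hypothesis of the $\ell_0$ theorem in [13].

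The constants in our upper and lower exponents do not match. The best power of $M$ in Theorem 3, which lies between $3/2$ and $2$, also remains open.
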